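# A POINTWISE PROOF OF CONVERGENCE FOR ROBUST NASH LEARNING FROM HUMAN FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust Nash learning from human feedback seeks a policy that withstands both an adversarial competitor and an adversarial preference model. Anonymous (2026) recast this problem as a saddle problem over joint laws and proved that an entropic Mirror-Prox algorithm solves it at rate $O(1/T)$ for finitely many preference models and $O(\log T/T)$ for compact convex affine families. We give a shorter proof of the reformulation and both rates, with the same algorithm, step sizes and constants. One bound on the normalizing constant of the corrector step shows that the saddle gap against any single scenario is controlled by the algorithm's final density at that scenario. Both rates follow because this density integrates to one. The reformulation follows by minimizing a smooth function over a compact convex set in finite dimension. The only outside results used are the inequalities of Gibbs and Pinsker and Carathéodory's theorem.

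## 1 INTRODUCTION

Nash learning from human feedback (NLHF) aligns a language model by solving a game whose payoff is the probability that one response is preferred to another (Munos et al., 2024). When these probabilities are uncertain, the opponent may also be allowed to choose the preference model (Gupta et al., 2025). The opponent's problem is then no longer convex in general. Anonymous (2026), which we call the source paper, restores convexity by letting the opponent choose a joint law over scenarios and responses. Its main result has three parts: the lifted game is exact and has a saddle point (Theorem 3.1), and a joint entropic Mirror-Prox algorithm solves it for finite (Theorem 4.2) and continuous (Theorem 5.1) uncertainty.

The source paper follows the usual Mirror-Prox analysis, which tracks the KL divergence from a comparison law to the iterates. The comparison law of interest is an atom at a worst scenario, and on a continuum its divergence is infinite. The proof therefore constructs a diffuse substitute, computes its divergence, and checks that the divergence stays finite along the run.

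We track the logarithm of the iterates' density instead. This is a continuous function, so it can be averaged against any law, including an atom. We reprove all three theorems in this way or by a direct argument, keep their numbering, and use no lemma of the source paper. Our contributions are as follows.

**Duality in finite dimension.** The leader sees the adversary only through a vector in $\mathbb R^m$. One first-order condition there produces a saddle point, whose adversary has finite support. This replaces Sion's theorem, weak compactness of the set of laws, and lower semicontinuity of relative entropy.

**One inequality for both rates.** If $\rho_{T+1}$ is the final scenario density, we show that the gap against scenario $p$ is at most
$$\frac{2R+\log\rho_{T+1}(p)}{\eta T},$$
where $R$ depends only on the reference policy. The proof needs no three-point proximal inequality, KL chain rule, class of admissible comparators, or smoothed comparison law. The finite rate is the observation that $\rho_{T+1}\le K$. The continuous rate is the observation that $\rho_{T+1}\le\sigma^{-d}$ somewhere on a set of volume $\sigma^d$.

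### 1.1 Related Work

**Robust Nash alignment.** The lifted game, the algorithm and the three theorems belong to the source paper, and we know of no other proof of them. Gupta et al. (2025) optimize a surrogate of a pessimistic Nash objective. Ahmed et al. (2026) solve a Lagrangian proxy game, with an $O(1/\sqrt T)$ guarantee for the robust objective under an additional exactness condition.

**Mirror-Prox on measures.** Mirror-Prox is due to Nemirovski (2004), and its composite form to He et al. (2015). We retain Nemirovski's device of absorbing the prediction error into two divergences, but invoke neither convergence theorem. Hsieh et al. (2018) and Bayraktar et al. (2026) study the method on probability measures. The latter use a three-point identity for comparators of finite divergence and reach other comparators by mesh refinement. Chizat (2021) treats minimizers at infinite divergence in convex optimization over measures.

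**Potential arguments.** Bounding normalizers and then reading off one final weight is the classical analysis of Hedge (Freund & Schapire, 1997). Dual potentials for extragradient-type methods appear in Nesterov (2007). The closest argument we know is Lemma 2.1 of Zou (2026), which bounds the gap of optimistic multiplicative weights in finite unregularized games by a log-partition function. Our proof shows that this viewpoint also handles the conditional regularizer and atomic worst cases.

**Other borrowed ideas.** Shrinking a convex set toward its best point is the volume argument of Blum & Kalai (1999), also used by Krichene et al. (2015) and the source paper. Passing to the convex hull of payoff vectors is the $S$-game construction of Blackwell & Girshick (1954). Placing both players on a product space is von Neumann's symmetrization (Brown & von Neumann, 1950). The variational formula (1) is of the kind used by Blahut (1972).

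## 2 PRELIMINARIES

**The robust game.** Let $\mathcal U$ be a nonempty compact metric space and let $A:\mathcal U\to[0,1]^{m\times m}$ be continuous. Reciprocity of the matrices is not needed. Fix $\tau>0$ and a reference $r\in\Delta_m$ with full support, and put $R:=\log(1/\min_j r_j)$. For $\pi,\nu\in\Delta_m$, define
$$J(\pi,\nu;A(p)):=\pi^\top A(p)\nu-\tau D_{\rm KL}(\pi\|r)+\tau D_{\rm KL}(\nu\|r),$$
$$g(\pi):=\min_{p,\nu}J(\pi,\nu;A(p)),\qquad V^\star:=\max_\pi g(\pi).$$
These extrema exist by continuity and compactness.

**The lifted game.** Let $\mathcal Q$ be the set of Borel probability laws on $\mathcal U\times[m]$. Write each as $Q(dp,j)=\alpha_Q(dp)\nu_{Q,j}(p)$, and set
$$s_i(Q):=\mathbb E_Q A_{ij}(p),\qquad \Psi(Q):=\int D_{\rm KL}(\nu_Q(p)\|r)\,d\alpha_Q(p),$$
$$L(\pi,Q):=\pi^\top s(Q)-\tau D_{\rm KL}(\pi\|r)+\tau\Psi(Q).$$
Finally, let $h(Q):=\max_\pi L(\pi,Q)$ and $\mathrm{Gap}(\pi,Q):=h(Q)-g(\pi)$.

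**Standard facts.** Gibbs' inequality states that $D_{\rm KL}(P\|P')\ge0$, with equality only if $P=P'$. Pinsker's inequality states that $D_{\rm KL}(P\|P')\ge\frac12\|P-P'\|^2$, where $\|M\|$ is the total mass of $|M|$. By Carathéodory's theorem, the convex hull of a compact set in $\mathbb R^m$ is compact, and each of its points is a mixture of at most $m+1$ points of the set.

For every Borel map $\mu:\mathcal U\to\Delta_m$,
$$\mathbb E_Q\log\frac{\mu_j(p)}{r_j}\le\Psi(Q),\qquad\text{with equality for }\mu=\nu_Q, \tag{1}$$
because the difference is $\int D_{\rm KL}(\nu_Q(p)\|\mu(p))\,d\alpha_Q$. The left side takes values in $[-\infty,R]$ and is affine in $Q$, so its maximum $\Psi$ is convex. Hence $L$ is concave in $\pi$ and convex in $Q$.

## 3 THE JOINT FORMULATION: DUALITY IN FINITE DIMENSION

**Theorem 3.1 (Exactness and duality).** *For every $\pi\in\Delta_m$, we have $g(\pi)=\min_{Q\in\mathcal Q}L(\pi,Q)$. Moreover,*
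$$V^\star=\max_{\pi}\min_{Q}L(\pi,Q)=\min_{Q}\max_{\pi}L(\pi,Q).$$
*Each extremum is attained, and every maximizer of $g$ forms a saddle point with every minimizer of $h$. Some minimizer of $h$ charges at most $m+1$ scenarios.*

The last assertion is a by-product of the proof in Appendix A.1. That proof encodes a pair $(p,\nu)$ by the vector of payoffs it offers to the leader's $m$ responses. It then minimizes the leader's best value, a log-sum-exp, over the convex hull of these vectors.

Since $g(\pi)\le V^\star\le h(Q)$, every pair satisfies
$$0\le V^\star-g(\pi)\le\mathrm{Gap}(\pi,Q). \tag{2}$$
It therefore suffices to bound the gap from above.

## 4 JOINT MIRROR-PROX AND FINITE SCENARIOS

We describe the algorithm for an arbitrary Borel probability law $\lambda$ on $\mathcal U$. Algorithm 1 of the source paper is the case of the uniform law on $[K]$. Its Algorithm 2 is the case of normalized volume on a convex set. As there, all updates and integrals are exact.

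### 4.1 The update as one identity

A *state* consists of a positive vector $\pi\in\Delta_m$, a positive continuous function $\rho$ on $\mathcal U$ with $\int\rho\,d\lambda=1$, and a continuous map $\nu:\mathcal U\to\Delta_m$ with positive coordinates. It determines the adversary $Q(dp,j)=\rho(p)\nu_j(p)\lambda(dp)$ and the law $z=\pi\otimes Q$ of a triple $(i,p,j)$. We also write $z$ for the state itself. Define
$$f_z(i,p,j):=\rho(p)\,\frac{\pi_i\nu_j(p)}{r_ir_j},\qquad \ell_z(i,p,j):=\tau\log\frac{\pi_i\nu_j(p)}{r_ir_j}.$$
Thus $f_z$ is the density of $z$ with respect to $r\otimes\lambda\otimes r$. Both $\log f_z$ and $\ell_z$ are continuous, hence bounded.

For any $u=x\otimes Y$ with $x\in\Delta_m$ and $Y\in\mathcal Q$, put $H(u):=\tau D_{\rm KL}(x\|r)+\tau\Psi(Y)$. Gibbs' inequality and (1) give
$$\mathbb E_u\ell_z\le H(u),\qquad \mathbb E_z\ell_z=H(z). \tag{3}$$
Here $Y$ may be singular with respect to $\lambda$.

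Take a state $z^\circ$, scores $s\in\mathbb R^m$, continuous costs $c:\mathcal U\to\mathbb R^m$ and a step size $\eta>0$. With $a:=1+\eta\tau$, the source paper's update $z^+=\mathrm{JProx}_\eta(z^\circ;s,c)$ is
$$\pi_i^+=\frac{(\pi_i^\circ r_i^{\eta\tau}e^{\eta s_i})^{1/a}}{W},\qquad \nu_j^+(p)=\frac{(\nu_j^\circ(p)r_j^{\eta\tau}e^{-\eta c_j(p)})^{1/a}}{Z(p)},\qquad \rho^+(p)=\frac{\rho^\circ(p)Z(p)^a}{C}, \tag{4}$$
where $W$, $Z(p)$ and $C$ are the normalizers. These formulas preserve positivity and continuity, so $z^+$ is a state.

**Proposition 4.1 (Logarithmic form of the update).** *There is a constant $\gamma$ such that, at every $(i,p,j)$,*
$$\log\frac{f_{z^+}}{f_{z^\circ}}=\gamma-\eta\big(c_j(p)-s_i+\ell_{z^+}\big). \tag{5}$$
*Consequently, $z^+$ is the unique minimizer over $u=x\otimes Y$ of*
$$D_{\rm KL}(u\|z^\circ)+\eta\,\mathbb E_u[c_j(p)-s_i]+\eta H(u). \tag{6}$$

Since divergence is additive over product laws, minimizing (6) means solving the source paper's two proximal subproblems. The second assertion thus confirms that (4) is the same algorithm. The convergence proof uses only (5).

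### 4.2 The iteration and a pointwise certificate

Start from $\pi_1=r$, $\rho_1\equiv1$ and $\nu_1\equiv r$. Writing $c(\pi):=A(\cdot)^\top\pi$, iterate
$$\widetilde z_t=\mathrm{JProx}_\eta\big(z_t;s(Q_t),c(\pi_t)\big),\qquad z_{t+1}=\mathrm{JProx}_\eta\big(z_t;s(\widetilde Q_t),c(\widetilde\pi_t)\big).$$
The output is $\bar\pi_T=\frac1T\sum_{t=1}^T\widetilde\pi_t$ and $\bar Q_T=\frac1T\sum_{t=1}^T\widetilde Q_t$.

**Theorem 4.2 (Finite scenarios).** *Let $\lambda$ be uniform on $\mathcal U=[K]$. For $0<\eta\le1$ and $T\ge1$,*
$$0\le V^\star-g(\bar\pi_T)\le\mathrm{Gap}(\bar\pi_T,\bar Q_T)\le\frac{\log K+2R}{\eta T}.$$

This theorem and its continuous counterpart both come from the following lemma, which holds for every $\mathcal U$ and $\lambda$ as above.

**Lemma 4.3 (Pointwise certificate).** *For $0<\eta\le1$, $T\ge1$, every $p\in\mathcal U$ and every $y\in\Delta_m$,*
$$h(\bar Q_T)-J(\bar\pi_T,y;A(p))\le\frac{2R+\log\rho_{T+1}(p)}{\eta T}. \tag{7}$$

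In words, a scenario that witnesses a large gap must carry exponentially large weight at the end of the run. The proof in Appendix A.3 shows that the corrector's constant in (5) is at least $\eta H(\widetilde z_t)$, and then sums (5) over time.

## 5 CONTINUOUS UNCERTAINTY AND THE FULL-DOMAIN GAP

On a continuum, the density at a worst scenario can be large. It cannot be large throughout a set of substantial volume, however. We therefore evaluate (7) at a nearby scenario where the density is smallest (Appendix A.4).

**Theorem 5.1 (Compact convex uncertainty).** *Let $\mathcal U\subset\mathbb R^D$ be nonempty, compact and convex, of affine dimension $d$, and let $A$ be affine. Let $\lambda$ be normalized $d$-dimensional volume on $\mathcal U$, or the Dirac law if $d=0$. Let $0<\eta\le1$ and $T\ge1$. If $d\ge1$, then for every $0<\sigma\le1$,*
$$0\le\mathrm{Gap}(\bar\pi_T,\bar Q_T)\le\frac{2R+d\log(1/\sigma)}{\eta T}+\sigma.$$
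*For $\eta=1/2$ and $\sigma=1/T$, the right side is $(4R+2d\log T+1)/T$. If $d=0$, the gap is at most $2R/(\eta T)$.*

By Theorem 3.1, this gap is measured against all of $\mathcal Q$, including atomic and singular laws.

## 6 CONCLUSION

Both convergence guarantees for robust NLHF reduce to one bound on a normalizing constant. Summing that bound controls the gap at each scenario by the final density there, and the two uncertainty models differ only in how a point of small density is found. The duality theorem needs only the convex hull of the payoff vectors in $\mathbb R^m$.

## A PROOFS OF THE MAIN RESULTS

### A.1 Proof of Theorem 3.1: exactness and duality

**Exactness.** By definition, $L(\pi,Q)=\int J(\pi,\nu_Q(p);A(p))\,d\alpha_Q(p)$. This is at least $g(\pi)$, with equality at $Q=\delta_p\otimes\nu$ for a minimizing pair $(p,\nu)$. In particular, $g(\pi)\le h(Q)$ for all $\pi$ and $Q$.

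**An optimal pair.** Put
$$v(p,\nu):=A(p)\nu+\tau D_{\rm KL}(\nu\|r)\mathbf 1,\qquad \phi(w):=\tau\log\sum_i r_ie^{w_i/\tau}\quad(w\in\mathbb R^m).$$
Then $J(\pi,\nu;A(p))=\pi^\top v(p,\nu)-\tau D_{\rm KL}(\pi\|r)$. The gradient $\nabla\phi(w)$ is the probability vector with entries $r_ie^{(w_i-\phi(w))/\tau}$, so
$$\pi^\top w-\tau D_{\rm KL}(\pi\|r)=\phi(w)-\tau D_{\rm KL}(\pi\|\nabla\phi(w)). \tag{8}$$

The image of the continuous map $v$ is compact. Let $w^\star=\sum_{k=1}^{m+1}\theta_kv(p_k,\nu_k)$ minimize $\phi$ on its convex hull, and set
$$\pi^\star:=\nabla\phi(w^\star),\qquad Q^\star:=\sum_k\theta_k\,\delta_{p_k}\otimes\nu_k.$$
First-order optimality gives $\pi^{\star\top}v(p,\nu)\ge\pi^{\star\top}w^\star$ for all $(p,\nu)$. By (8), this yields $g(\pi^\star)\ge\phi(w^\star)$. For every $\pi$, convexity in $Q$ and (8) give
$$L(\pi,Q^\star)\le\sum_k\theta_kJ(\pi,\nu_k;A(p_k))=\pi^\top w^\star-\tau D_{\rm KL}(\pi\|r)\le\phi(w^\star).$$
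Hence $h(Q^\star)\le g(\pi^\star)$. It follows that $\pi^\star$ maximizes $g$, that $Q^\star$ minimizes $h$, and that both values equal $V^\star$. Any two such optimizers $\hat\pi,\hat Q$ satisfy $L(\pi,\hat Q)\le V^\star\le L(\hat\pi,Q)$ for all $\pi,Q$, and so form a saddle point. ∎

### A.2 Proof of Proposition 4.1: the logarithmic form

Raise the first two formulas in (4) to the power $a=1+\eta\tau$, multiply them, and substitute $Z^a=C\rho^+/\rho^\circ$. This gives
$$W^aC\;\frac{\rho^+\pi_i^+\nu_j^+}{\rho^\circ\pi_i^\circ\nu_j^\circ}\left(\frac{\pi_i^+\nu_j^+}{r_ir_j}\right)^{\eta\tau}=e^{-\eta(c_j-s_i)},$$
which is (5) with $\gamma=-\log(W^aC)$.

Since $\log(f_{z^+}/f_{z^\circ})$ is bounded, $D_{\rm KL}(u\|z^\circ)=D_{\rm KL}(u\|z^+)+\mathbb E_u\log(f_{z^+}/f_{z^\circ})$, possibly with both sides infinite. By (5), the objective (6) therefore equals
$$\gamma+D_{\rm KL}(u\|z^+)+\eta\big[H(u)-\mathbb E_u\ell_{z^+}\big].$$
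By (3), this is at least $\gamma$, with equality exactly at $u=z^+$. ∎

### A.3 Proof of Lemma 4.3: the pointwise certificate

For finite signed measures $M,M'$ on $[m]\times\mathcal U\times[m]$, define
$$B(M,M'):=\iint\big[A_{i'j}(p)-A_{ij'}(p')\big]\,dM(i,p,j)\,dM'(i',p',j').$$
The integrand is antisymmetric and lies in $[-1,1]$. Hence $B(M,M)=0$ and $|B(M,M')|\le\|M\|\,\|M'\|$. For $u=x\otimes Y$ and $z=\pi\otimes Q$,
$$B(u,z)=\mathbb E_u\big[(A(p)^\top\pi)_j-s_i(Q)\big]=\pi^\top s(Y)-x^\top s(Q). \tag{9}$$

Fix a round $t$, and write $z,\widetilde z,z^+$ for $z_t,\widetilde z_t,z_{t+1}$. Let $\widetilde\gamma$ and $\gamma$ be the constants in (5) for the predictor and the corrector. Averaging (5) under any $u=x\otimes Y$ gives
$$\mathbb E_u\log(f_{\widetilde z}/f_z)=\widetilde\gamma-\eta B(u,z)-\eta\,\mathbb E_u\ell_{\widetilde z}, \tag{10}$$
$$\mathbb E_u\log(f_{z^+}/f_z)=\gamma-\eta B(u,\widetilde z)-\eta\,\mathbb E_u\ell_{z^+}. \tag{11}$$

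**The normalizer.** Take (10) at $u=\widetilde z$, and take (11) minus (10) at $u=z^+$. By (3),
$$D_{\rm KL}(\widetilde z\|z)=\widetilde\gamma-\eta B(\widetilde z,z)-\eta H(\widetilde z),\qquad D_{\rm KL}(z^+\|\widetilde z)\le\gamma-\widetilde\gamma-\eta B(z^+,\widetilde z-z).$$
Add these relations. Using $B(\widetilde z,\widetilde z)=0$, then Pinsker's inequality and $\eta\le1$, we obtain
$$\begin{aligned}\gamma-\eta H(\widetilde z)&\ge D_{\rm KL}(\widetilde z\|z)+D_{\rm KL}(z^+\|\widetilde z)+\eta B(z^+-\widetilde z,\widetilde z-z)\\&\ge\tfrac12\big(\|\widetilde z-z\|-\|z^+-\widetilde z\|\big)^2\ \ge\ 0.\end{aligned}$$

**Summation.** Insert $\gamma\ge\eta H(\widetilde z)$ into (11). By (3) and (9),
$$\mathbb E_u\log\frac{f_{z_{t+1}}}{f_{z_t}}\ge\eta\big[H(\widetilde z_t)-B(u,\widetilde z_t)-H(u)\big]=\eta\big[L(x,\widetilde Q_t)-L(\widetilde\pi_t,Y)\big].$$
Sum over $t$. Since $f_{z_1}\equiv1$ and $L$ is concave–convex,
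$$\eta T\big[L(x,\bar Q_T)-L(\bar\pi_T,Y)\big]\le\mathbb E_u\log f_{z_{T+1}}.$$
Now take $Y=\delta_p\otimes y$, so that $L(\bar\pi_T,Y)=J(\bar\pi_T,y;A(p))$. The definition of $f_z$ gives $f_{z_{T+1}}(i,p,j)\le e^{2R}\rho_{T+1}(p)$ for all $i,j$. Maximizing over $x$ proves (7). ∎

### A.4 Proofs of Theorems 4.2 and 5.1: choosing the scenario

The lower bounds follow from (2). Choose $(p^\star,y)$ with $J(\bar\pi_T,y;A(p^\star))=g(\bar\pi_T)$.

**Finite scenarios.** The number $\rho_{T+1}(p^\star)/K$ is a probability, so $\rho_{T+1}(p^\star)\le K$. Inequality (7) at $(p^\star,y)$ gives Theorem 4.2. Taking $K=1$ gives the case $d=0$ of Theorem 5.1.

**Convex uncertainty.** Let $d\ge1$. The compact set $S=(1-\sigma)p^\star+\sigma\mathcal U$ lies in $\mathcal U$ by convexity, and $\lambda(S)=\sigma^d$ by scaling. Let $p=(1-\sigma)p^\star+\sigma p'$, with $p'\in\mathcal U$, minimize $\rho_{T+1}$ on $S$. Since $\int_S\rho_{T+1}\,d\lambda\le1$, we have $\rho_{T+1}(p)\le\sigma^{-d}$. Since $A$ is affine with entries in $[0,1]$,
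$$J(\bar\pi_T,y;A(p))=g(\bar\pi_T)+\sigma\,\bar\pi_T^\top\big[A(p')-A(p^\star)\big]y\le g(\bar\pi_T)+\sigma.$$
Inequality (7) at $(p,y)$ gives Theorem 5.1. ∎
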